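\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Aid}{A_{\rm id}}

\begin{document}
\title{A Universal Digital Differentiator for Well-Posed MIMO PID Loops Under Fast Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Backward differences and derivative filters can destabilize a stable multivariable PID design at every small sampling period. This note constructs one linear periodic differentiator, depending only on the sampling period and the number of outputs, that preserves the stability of every well-posed, exponentially stable PID loop under sufficiently fast sampling. For loops with uniformly bounded data and uniformly bounded and stable ideal dynamics, a suitable tuning admits sampling periods proportional to the smallest singular value of $I+CBK_D$. No causal linear differentiator improves this order in the worst case. The same recursion recovers well-posed, exponentially stable derivative feedback designs for smooth control-affine nonlinear plants, on compact subsets of the region of attraction, with derivatives up to the relative degree.
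\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{proportional}-integral-derivative (PID) controller is usually tuned as if the output derivative were measured, and is then run with an estimate computed from samples. When the input acts directly on that derivative, the estimate changes the quantity being estimated. Liu, Wu, and Zhang \cite{LWZ} determined the consequence for the backward difference and a multi-input multi-output (MIMO) plant $(A,B,C)$ with derivative gain $K_D$. Apart from boundary cases, a stable design survives fast sampling exactly when $CBK_D$ is Schur. They stress that this criterion belongs to one realization. We ask whether some realization of the derivative, fixed once and for all, makes every well-posed stable design survive.

For derivatives of order below the relative degree, finite differences, filters, and high-gain observers have established guarantees \cite{SF,MFT,AK}. When the order equals the relative degree, the ideal law contains an algebraic loop, and small implementation errors can destroy stability \cite{GS}. Put $N=I+CBK_D$. A fast first-order filter preserves stability if all eigenvalues of $N$ have positive real part, and destroys it if one has negative real part \cite{MVHN,ANM}. Stable time-invariant filters of any order meet a parity obstruction, known as the odd-number limitation \cite{KHKM,MVHN}. Existing design methods therefore constrain the gains \cite{ANM} or optimize them together with a filter for a given plant \cite{TM}.

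We prove that the answer is positive. The only condition needed on $N$ is invertibility, which is the condition for the ideal loop to be well posed.

The idea is to regard a differentiator inside a loop as a linear equation solver. Let $d^\star$ be the value that $\dot y$ would take in the ideal loop. If the controller uses an estimate $d$ instead, then
\[
 \dot y-d=-N(d-d^\star).
\]
The left side is measured, up to a sampling error, one sample later. The backward difference adds this residual to $d$, and so multiplies the error by $I-N=-CBK_D$. Adding a small multiple of $N^\top$ times the residual would work for every invertible $N$. Although $N$ is unknown, its transpose can be applied by a fixed sequence of linear probes, because
\begin{equation}
 \sum_{i,l=1}^p J_{il}NJ_{il}=N^\top .
 \label{eq:transpose}
\end{equation}
Here $p$ is the number of outputs, and $J_{il}$ has a one in position $(i,l)$ and zeros elsewhere.

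The main contribution is an explicit differentiator built on \eqref{eq:transpose}, with three properties.
\begin{enumerate}
\item For every well-posed linear PID loop, its fast modes are stable at small sampling periods and the ideal decay rate is recovered (Theorem~\ref{thm:universal}).
\item On uniformly bounded and stable classes with $\sigma_{\min}(N)\ge\sigma$, it can be tuned to admit periods of order $\sigma$. This order is optimal among all causal linear differentiators (Theorem~\ref{thm:rate}).
\item For smooth control-affine plants, it recovers well-posed, exponentially stable designs on compact subsets of their region of attraction, including designs that use derivatives of order equal to the relative degree (Theorem~\ref{thm:nonlinear}).
\end{enumerate}
We know of no earlier differentiator with the first property.

Several ingredients have precedents. Periodic compensation enlarges gain margins \cite{KPT} and removes the odd-number limitation of delayed feedback \cite{Leonov}. The closest idea is Miller's linear periodic controller \cite{Miller}, which probes a minimum-phase scalar plant to evaluate a polynomial in its unknown high-frequency gain. Periodic excitation is used to symmetrize an unknown input matrix in \cite{SK}. Those works design new controllers, whereas here an arbitrary given design is kept and only its derivative block is replaced. Identity \eqref{eq:transpose} is elementary, and the recursion it implements is Polyak's heavy-ball method \cite{Polyak}. The lower bound uses degree counting, as in the complexity theory of linear solvers \cite{Nem}.

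Section~\ref{sec:problem} states the problem, and Section~\ref{sec:main} gives the construction and the linear results. Section~\ref{sec:examples} shows why simpler differentiators fail. Section~\ref{sec:nonlinear} treats nonlinear plants and higher derivatives.

\section{Problem Formulation}
\label{sec:problem}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, $\sigma_{\min}$ for the smallest singular value, and $\rho$ for the spectral radius. A \emph{loop} consists of a plant
\[
 \dot x=Ax+Bu,\qquad y=Cx,
\]
with $x\in\R^n$, $u\in\R^m$, $y\in\R^p$, and gains $K_P,K_I,K_D\in\R^{m\times p}$.

\subsection{The Ideal Closed Loop}

The ideal law is
\[
 u=-K_Py-K_Iz-K_D\dot y,\qquad \dot z=y .
\]
Set
\[
 E\triangleq I_n+BK_DC,\qquad N\triangleq I_p+CBK_D .
\]
These matrices have the same determinant, and the loop is \emph{well posed} if it is nonzero. In that case $s=(x,z)$ obeys $\dot s=\Aid s$, where
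\[
 \Aid\triangleq\begin{bmatrix}E^{-1}(A-BK_PC)&-E^{-1}BK_I\\ C&0\end{bmatrix}.
\]
The number $\sigma_{\min}(N)$ is the distance from $N$ to the singular matrices, so it measures the margin of well-posedness.

\subsection{The Sampled Closed Loop}

Let $h>0$, $t_k=kh$, $x_k=x(t_k)$, $y_k=Cx_k$, and $s_k=(x_k,z_k)$. As in \cite{LWZ}, the input equals $u_k$ on $[t_k,t_{k+1})$, and
\begin{equation}
\begin{aligned}
 u_k&=-K_Py_k-K_Iz_k-K_Dd_k,\\
 z_{k+1}&=z_k+hy_k .
\end{aligned}
\label{eq:sampled}
\end{equation}
Only the rule that produces $d_k$ is free. A \emph{linear differentiator} is any causal linear system whose response from rest is
\begin{equation}
 d_k=\sum_{i=0}^kD_{ki}y_i,\qquad D_{ki}\in\R^{p\times p}.
 \label{eq:general}
\end{equation}
Its coefficients may depend on $h$. The definition imposes no accuracy requirement, which makes the impossibility results stronger. The differentiator that we construct is stable and accurate in open loop.

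\paragraph*{Problem statement}
Is there a linear differentiator, depending only on $h$ and $p$, such that every well-posed loop with $\Aid$ Hurwitz is exponentially stable under \eqref{eq:sampled} for all sufficiently small $h$? If so, how small must $h$ be?

\section{Main Results}
\label{sec:main}

We first define the differentiator and analyze its fast dynamics. We then describe the closed-loop spectrum and determine the order of the admissible sampling period.

\subsection{The Differentiator and Its Fast Dynamics}

Define the measured slope and the residual by
\[
 v_{k+1}\triangleq\frac{y_{k+1}-y_k}{h},\qquad r_k\triangleq v_{k+1}-d_k .
\]
Both are available at time $t_{k+1}$. Group the samples into frames of length
\[
 T\triangleq p^2+1 .
\]
Frame $j$ consists of the index $jT$ followed by the indices $k(i,l)=jT+(i-1)p+l$, where $1\le i,l\le p$. The differentiator carries an estimate $a_j\in\R^p$ and an auxiliary vector $w_j\in\R^p$ from frame to frame. Given $\alpha,\gamma\in(0,1]$, it performs, in this order,
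\begin{equation}
\begin{aligned}
 d_{jT}&=a_j,\\
 w_{j+1}&=(1-\gamma)w_j+\alpha r_{jT},\\
 d_{k(i,l)}&=a_j+J_{il}w_{j+1},\qquad 1\le i,l\le p,\\
 a_{j+1}&=a_j+\alpha\sum_{i,l=1}^pJ_{il}\bigl(r_{jT}-r_{k(i,l)}\bigr).
\end{aligned}
\label{eq:diff}
\end{equation}
This is a causal, linear, $T$-periodic system driven by $y_k$ alone.

Suppose for the moment that $r_k=-N(d_k-d^\star)$ with a constant $d^\star$, and put $e_j=a_j-d^\star$. Then $r_{jT}-r_{k(i,l)}=NJ_{il}w_{j+1}$, and \eqref{eq:transpose} gives
\begin{equation}
\begin{aligned}
 w_{j+1}&=(1-\gamma)w_j-\alpha Ne_j,\\
 e_{j+1}&=e_j+\alpha N^\top w_{j+1}.
\end{aligned}
\label{eq:frozen}
\end{equation}
For $\eta=(e,w)$, this reads $\eta_{j+1}=S_N\eta_j$, where
\[
 S_N\triangleq\begin{bmatrix}I-\alpha^2N^\top N&\alpha(1-\gamma)N^\top\\ -\alpha N&(1-\gamma)I\end{bmatrix}.
\]

\begin{proposition}
\label{prop:fast}
Assume that
\begin{equation}
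 0<\gamma\le\alpha\,\sigma_{\min}(N),\qquad \alpha\|N\|\le\tfrac12 ,
 \label{eq:adm}
\end{equation}
and define
\[
 |\eta|_N^2\triangleq|e|^2+(1-\gamma)|w|^2+w^\top\Bigl(\frac\gamma\alpha N^{-\top}-\alpha N\Bigr)e .
\]
Then, for every $\eta$,
\[
 \tfrac16|\eta|^2\le|\eta|_N^2\le\tfrac32|\eta|^2,\qquad
 |S_N\eta|_N^2=(1-\gamma)|\eta|_N^2 .
\]
\end{proposition}

Thus the contraction does not depend on where the eigenvalues of $N$ lie in the complex plane. The case $N=I$ shows that \eqref{eq:diff} also differentiates in the ordinary sense.

\begin{proposition}
\label{prop:open}
Let $0<\gamma\le\alpha\le1/2$, and drive \eqref{eq:diff} by a $C^2$ signal with $|\ddot y|\le Y$. There is a constant $c$, depending only on $p$, such that for every $k$ in frame $j$,
\begin{multline*}
 |d_k-\dot y(t_k)|\le c(1-\gamma)^{j/2}\bigl(|a_0-\dot y(0)|+|w_0|\bigr)\\
 +c\,Yh/\gamma .
\end{multline*}
\end{proposition}

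Both propositions are proved in Appendix~\ref{app:fast}.

\subsection{Universality for Small Sampling Periods}

Let the parameters depend on $h$ in such a way that
\begin{equation}
 \alpha\to0,\qquad \gamma/\alpha\to0,\qquad h/\gamma\to0
 \label{eq:tuning}
\end{equation}
as $h\to0^+$. One choice is $\alpha=h^{1/4}$ and $\gamma=h^{1/2}$. No information about the loop enters \eqref{eq:tuning}.

The lifted state $\chi_j=(s_{jT},a_j,w_j)\in\R^{n+3p}$ determines all signals in frame $j$ linearly, and $\chi_{j+1}=\mathcal A_h\chi_j$ for a constant matrix $\mathcal A_h$. Exponential stability of the sampled loop therefore amounts to $\rho(\mathcal A_h)<1$.

\begin{theorem}
\label{thm:universal}
Use \eqref{eq:diff} with a tuning that satisfies \eqref{eq:tuning}. Take any well-posed loop, and let $\mu_1,\dots,\mu_{n+p}$ be the eigenvalues of $\Aid$, with multiplicity. As $h\to0^+$, the matrix $\mathcal A_h$ has $n+p$ eigenvalues
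\[
 \lambda_i(h)=1+Th\mu_i+o(h),
\]
and its other $2p$ eigenvalues have modulus less than $1-\gamma/4$ for small $h$. Hence
\[
 \rho(\mathcal A_h)=1+Th\max_i\operatorname{Re}\mu_i+o(h).
\]
In particular, for all sufficiently small $h$, the sampled loop is exponentially stable if $\Aid$ is Hurwitz, and unstable if some $\mu_i$ has positive real part.
\end{theorem}

The proof is in Appendix~\ref{app:frame}.

\begin{remark}
For the backward difference, the corresponding expansion of the spectral radius is proved in \cite{LWZ} under the assumption $\rho(CBK_D)<1$. Theorem~\ref{thm:universal} allows every spectrum of $CBK_D$ that avoids the point $-1$.
\end{remark}

\begin{remark}
A stable implementation also tolerates a small constant input delay. For fixed $h$, a delay shorter than $h$ adds the previous input to the lifted state. The enlarged matrix is continuous in the delay, and its additional eigenvalues are zero when the delay is zero.
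\end{remark}

\subsection{The Optimal Order of the Sampling Period}

The threshold in Theorem~\ref{thm:universal} depends on the loop. To isolate the effect of the algebraic loop, we fix the time scale of everything else. For $L\ge1$ and $0<\sigma\le1$, let $\mathcal P_p(L,\sigma)$ be the class of loops with $p$ outputs, and any $n$ and $m$, such that $\sigma_{\min}(N)\ge\sigma$,
\begin{equation}
 \|A\|,\|B\|,\|C\|,\|K_P\|,\|K_I\|,\|K_D\|,\|\Aid\|\le L,
 \label{eq:bounds}
\end{equation}
and $\|e^{\Aid t}\|\le Le^{-t/L}$ for $t\ge0$.

\begin{theorem}
\label{thm:rate}
The following hold for every $p\ge1$.
\begin{enumerate}
\item There are $\vartheta,\beta,M>0$, depending only on $p$ and $L$, such that if
\[
 0<\alpha\le\frac1{2+2L^3},\quad 0<\gamma\le\alpha\sigma,\quad 0<h\le\vartheta\gamma,
\]
then under \eqref{eq:diff} every loop in $\mathcal P_p(L,\sigma)$ satisfies $|\chi_j|\le Me^{-\beta jh}|\chi_0|$.
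\item There is an absolute constant $L_0$ with the following property. If $L\ge L_0$, $\sigma\le1/40$, and $h>54\sigma$, then every linear differentiator \eqref{eq:general} gives an unbounded trajectory for some loop in $\mathcal P_p(L,\sigma)$.
\end{enumerate}
\end{theorem}

The two parts are proved in Appendices~\ref{app:stability} and~\ref{app:lower}. Let $h_{\rm opt}$ be the supremum of the periods at which some linear differentiator stabilizes the whole class. For $L\ge L_0$ and $\sigma\le1/40$, the theorem gives
\[
 \frac{\vartheta}{2+2L^3}\,\sigma\le h_{\rm opt}\le54\sigma .
\]
The upper bound covers differentiators with unlimited memory, arbitrary time variation, and knowledge of the class.

\begin{remark}
Not knowing $L$ and $\sigma$ costs at most logarithmic factors. The tuning $\alpha=1/\log(1/h)$, $\gamma=h\log(1/h)$ satisfies \eqref{eq:tuning}. By part~1, it stabilizes the class whenever $h\log^2(1/h)\le\sigma$ and $h$ is below a constant depending on $p$ and $L$.
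\end{remark}

\section{Counterexamples for Simpler Differentiators}
\label{sec:examples}

The differentiator \eqref{eq:diff} varies in time and mixes output channels. This section explains the need for each feature and introduces the family behind the lower bound.

\subsection{Time-Invariant Differentiators}

The next statement is a sampled PID form of the known odd-number limitation \cite{KHKM,MVHN}.

\begin{proposition}
\label{prop:lti}
Suppose that $\det N<0$ and $\Aid$ is Hurwitz. Let
\[
 \zeta_{k+1}=A_d\zeta_k+B_dy_k,\qquad d_k=C_d\zeta_k+D_dy_k
\]
be finite dimensional with $A_d$ Schur. Then, for every $h>0$, the sampled loop has a real eigenvalue in $[1,\infty)$.
\end{proposition}

\begin{proof}
Let $\mathcal M$ be the one-step matrix for $(x,z,\zeta)$. Put $\Gamma=\int_0^he^{At}dt$ and $A_P=A-BK_PC$. Since $e^{Ah}-I=\Gamma A$, the matrix $I-\mathcal M$ equals
\[
 \begin{bmatrix}
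 -\Gamma(A_P-BK_DD_dC)&\Gamma BK_I&\Gamma BK_DC_d\\
 -hC&0&0\\
 -B_dC&0&I-A_d
 \end{bmatrix}.
\]
Row operations with the second block row remove the terms containing $D_d$ and $B_d$. Thus
\[
 \det(I-\mathcal M)=h^p\det\Gamma\,\det(I-A_d)\det E\,\det(-\Aid).
\]
A real eigenvalue of $A$ contributes a positive factor to $\det\Gamma$, and a conjugate pair contributes a nonnegative one. Also $\det(I-A_d)>0$, $\det(-\Aid)>0$, and $\det E<0$. The monic characteristic polynomial of $\mathcal M$ is therefore nonpositive at $1$.
\end{proof}

\begin{example}
Take $\dot x=u$, $y=x$, and $K_P=K_I=1+K_D\ne0$. The ideal characteristic polynomial is $\lambda^2+\lambda+1$. Under fast sampling, the backward difference fails for $|K_D|>1$ \cite{LWZ}. Every differentiator in Proposition~\ref{prop:lti} fails for $K_D<-1$. The two-periodic differentiator \eqref{eq:diff}, \eqref{eq:tuning} succeeds for every $K_D\ne-1$.
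\end{example}

\subsection{Nearly Ill-Posed Loops With Bounded Ideal Dynamics}

\begin{example}
\label{ex:family}
For $\varepsilon\in\C$ with $0<|\varepsilon|\le1/20$, let $\Sigma_\varepsilon$ be the loop
\begin{gather*}
 \dot x_1=u-8\varepsilon x_2,\qquad \dot x_2=x_2+u,\qquad y=x_1,\\
 K_P=-4\varepsilon,\qquad K_I=-\varepsilon,\qquad K_D=\varepsilon-1 .
\end{gather*}
Identifying $\C$ with $\R^2$ makes this a real loop with two outputs. There is an absolute constant $L_0$ such that it belongs to $\mathcal P_2(L_0,|\varepsilon|)$. For real $\varepsilon$ and real signals, the direct sum of $p$ copies belongs to $\mathcal P_p(L_0,|\varepsilon|)$.
\end{example}

\begin{proof}
Here $N=\varepsilon$, and solving for $\dot y$ gives
\[
 \Aid=\begin{bmatrix}4&-8&1\\4&8\varepsilon-7&1\\1&0&0\end{bmatrix}.
\]
The characteristic polynomial is $(\lambda+1)^3-8\varepsilon(\lambda^2-4\lambda-1)$. For $\lambda=\mathrm i\omega$,
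\[
 |\lambda^2-4\lambda-1|^2=(1+\omega^2)^2+16\omega^2\le5|\lambda+1|^6 .
\]
Since $8\sqrt5<20$, no root reaches the imaginary axis for $|\varepsilon|\le1/20$. The displayed matrix is thus Hurwitz on this whole closed disk, including $\varepsilon=0$. Compactness gives $L_0$.
\end{proof}

The ideal dynamics do not become fast as $\varepsilon\to0$. What degenerates is the visibility of the unstable plant mode $x_2$ in the output.

\subsection{The Same Filter on Every Channel}

Applying one scalar rule to each output cannot give a common sampling threshold on all compact families of well-posed stable loops. This is so even if the rule varies in time and $\det N>0$.

\begin{proposition}
\label{prop:scalar}
Let $p=2$, $0<\sigma\le1/20$, and $h>0$. If every $D_{ki}$ in \eqref{eq:general} is a multiple of $I_2$, then some loop $\Sigma_\varepsilon$ with $|\varepsilon|=\sigma$ has an unbounded trajectory.
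\end{proposition}

The proof is in Appendix~\ref{app:lower}. By Theorem~\ref{thm:rate}, the differentiator \eqref{eq:diff} stabilizes all of these loops at a common period.

\section{Nonlinear Plants and Higher Relative Degree}
\label{sec:nonlinear}

Consider
\[
 \dot x=f(x)+g(x)u,\qquad y=\psi(x),
\]
with smooth maps on $\R^n$, $f(0)=0$, and $\psi(0)=0$. Fix integers $q_i\ge1$ such that the input does not appear in the derivatives of $y_i$ of order less than $q_i$. Collect these derivatives, including order zero, in a vector $\xi(x)$. The vector $y^{[q]}$ with entries $y_i^{(q_i)}$ has the form
\[
 y^{[q]}=b_0(x)+b_1(x)u .
\]
The ideal controller is
\begin{equation}
 \dot z=\varphi(z,\xi),\qquad u=\kappa(z,\xi)-K_Dy^{[q]},
 \label{eq:nl-law}
\end{equation}
where $\varphi$ and $\kappa$ are smooth and vanish at the origin. The state $z$ may have any dimension, including zero.

Put $N(x)=I_p+b_1(x)K_D$ and $\Omega=\{(x,z):\det N(x)\ne0\}$. On $\Omega$, the algebraic loop has a unique solution $y^{[q]}=H(s)$, $u=u^\star(s)$, where
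\begin{align*}
 H(s)&=N(x)^{-1}\bigl(b_0(x)+b_1(x)\kappa(z,\xi(x))\bigr),\\
 u^\star(s)&=\kappa(z,\xi(x))-K_DH(s).
\end{align*}
Write $\dot s=F(s)$ for the resulting ideal system.

For the digital controller, hold the input on each interval and sample $y$ with step $h/\max_iq_i$. At $t_{k+1}$, estimate $\xi$ and $y^{[q]}$ by backward difference quotients of the appropriate orders with this step. Call the estimates $\hat\xi_{k+1}$ and $v_{k+1}$. They use samples from $[t_k,t_{k+1}]$ only. Generate $d_k$ by \eqref{eq:diff} with $r_k=v_{k+1}-d_k$, and apply
\begin{equation}
\begin{aligned}
 u_k&=\kappa(z_k,\hat\xi_k)-K_Dd_k,\\
 z_{k+1}&=z_k+h\varphi(z_k,\hat\xi_k).
\end{aligned}
\label{eq:nl-sampled}
\end{equation}
For a linear PID loop with $\hat\xi_0=y_0$, this is \eqref{eq:sampled}.

\begin{theorem}
\label{thm:nonlinear}
Suppose that $0\in\Omega$ and that the Jacobian of $F$ at $0$ is Hurwitz. Let $\mathcal R\subset\Omega$ be the region of attraction of $\dot s=F(s)$, and use a tuning that satisfies \eqref{eq:tuning}. For every compact $\mathcal K\subset\mathcal R$ and every $R>0$, there are $h^\star,M,\beta>0$ with the following property. If $0<h<h^\star$, $s_0\in\mathcal K$, and
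\[
 R_0\triangleq|\hat\xi_0|+|a_0|+|w_0|\le R,
\]
then the sampled solution exists for all time, and for every $k$ in frame $j$,
\[
 |s_k|+|\hat\xi_k|+|a_j|+|w_j|\le Me^{-\beta t_k}(|s_0|+R_0).
\]
Moreover, if $\bar s$ is the ideal solution from $s_0$, then
\[
 \sup_{k\ge0}|s_k-\bar s(t_k)|\to0\qquad\text{as }h\to0^+,
\]
uniformly over these initial data.
\end{theorem}

The proof is in Appendix~\ref{app:stability}.

\begin{remark}
When $b_1=0$, there is no algebraic loop, as in \cite{SF,MFT}. Extended high-gain observers handle an input-dependent derivative by using a nominal input gain \cite{FK}. Here the differentiator uses no nominal gain or sign information. It also needs no saturation, since $M$ is independent of $h$.
\end{remark}

\section{Conclusion}

One linear periodic differentiator implements every well-posed, exponentially stable PID design under sufficiently fast sampling. The spectral restrictions attached to backward differences and derivative filters can therefore be removed without changing the gains. What remains is a cost in sampling rate. On the classes $\mathcal P_p(L,\sigma)$ with $L\ge L_0$, the best period available to linear differentiators is of order $\sigma$ as $\sigma\to0$.

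We have not optimized the frame length or the dependence of the constants on $p$ and $L$, and we have not analyzed measurement noise. The lower bound makes no claim about nonlinear differentiators.

\appendices
\section{Proofs for the Fast Recursion}
\label{app:fast}

\emph{Proof of Proposition~\ref{prop:fast}.}
Express $e$ in the right singular vectors of $N$ and $w$ in the left ones. Then $S_N$ splits into blocks
\[
 S=\begin{bmatrix}1-\theta^2&\theta(1-\gamma)\\-\theta&1-\gamma\end{bmatrix},
\]
where $\theta$ is $\alpha$ times a singular value, so $\gamma\le\theta\le1/2$. The form $|\eta|_N^2$ splits into the corresponding terms
\[
 Q(e,w)=e^2+(1-\gamma)w^2+(\gamma/\theta-\theta)ew .
\]
We have $|\gamma/\theta-\theta|\le1$ and $1/2\le1-\gamma\le1$. The lower bound follows from $|ew|\le\frac34e^2+\frac13w^2$, and the upper bound from $|ew|\le\frac12(e^2+w^2)$. For $\eta\in\R^2$, direct expansion gives $\theta Q(\eta)=\det[S\eta\ \ \eta]$ and $\det S=1-\gamma$. Hence $Q(S\eta)=(1-\gamma)Q(\eta)$. \qed

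\emph{Proof of Proposition~\ref{prop:open}.}
Put $e_j=a_j-\dot y(t_{jT})$. In frame $j$ we have $r_k=\dot y(t_{jT})-d_k+O(hY)$, and $\dot y$ changes by $O(hY)$. The calculation leading to \eqref{eq:frozen} gives $\eta_{j+1}=S_I\eta_j+O(hY)$, with constants depending only on $p$. Apply Proposition~\ref{prop:fast} and use $\sum_{i\ge0}(1-\gamma)^{i/2}\le2/\gamma$. The claim then follows from $|d_k-\dot y(t_k)|\le|e_j|+|w_{j+1}|+ThY$. \qed

\section{One-Frame Estimates and the Spectral Result}
\label{app:frame}

We use the notation of Section~\ref{sec:nonlinear} for linear and nonlinear loops alike. Let $\delta_k=\hat\xi_k-\xi(x_k)$. For a fixed frame $j$, write
\begin{gather*}
 s=(x,z)=s_{jT},\qquad e=a_j-H(s),\qquad \eta=(e,w_j),\\
 \delta=\delta_{jT},\qquad \nu=|s|+|\eta|+|\delta| .
\end{gather*}
A superscript $+$ denotes the value for frame $j+1$. There are two settings.
\begin{itemize}
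\item[(L)] The loop is a well-posed linear PID loop satisfying \eqref{eq:bounds}, and $h\le1$. Here $\delta_k=0$, the state is unrestricted, and constants depend only on $p$ and $L$.
\item[(N)] The loop is as in Section~\ref{sec:nonlinear} with $0\in\Omega$. The state $s$ lies in a compact set $\mathcal D\subset\Omega$, $\nu\le\bar\nu$, and $h$ is small. Constants and the bound on $h$ depend only on the loop, $\mathcal D$, and $\bar\nu$.
\end{itemize}

\begin{lemma}
\label{lem:frame}
In either setting there is $c_1\ge1$, independent of $h$ and of $\alpha,\gamma\in(0,1]$, such that
\begin{align}
 |s^+-s-ThF(s)|&\le c_1h(|\eta|+|\delta|+h|s|),\label{eq:F1}\\
 |\eta^+-S_{N(x)}\eta|&\le c_1(|\delta|+h\nu),\label{eq:F2}\\
 |s_k-s|+|\delta_k|&\le c_1h\nu,\label{eq:F3}
\end{align}
where \eqref{eq:F3} holds for $jT<k\le(j+1)T$.
\end{lemma}

\begin{proof}
In (L), we have $F(s)=\Aid s$ and $H(s)=[C\ \ 0]\Aid s$. Thus $F$, $H$, $u^\star$, and $N$ have norms bounded in terms of $L$. No bound on $N^{-1}$ is used below. In (N), we work on a compact neighborhood of $\mathcal D\cup\{0\}$ in $\Omega$, with bounded inputs and estimates, where all maps are Lipschitz.

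First consider one sampling interval. Put $\tilde d_k=d_k-H(s_k)$ and $\nu_k=|s_k|+|\tilde d_k|+|\delta_k|$. By \eqref{eq:nl-sampled},
\begin{equation}
 u_k=u^\star(s_k)-K_D\tilde d_k+O(|\delta_k|).
 \label{eq:uk}
\end{equation}
Hence $u_k$ and, by Gronwall's inequality, $x(t)$ are $O(\nu_k)$ on the interval. Each time derivative of $x$ or $y$ on the interval is a smooth function of $(x(t),u_k)$ that vanishes at the origin. Those of order at most $1+\max_iq_i$ are therefore $O(\nu_k)$. Taylor's formula gives
\begin{equation}
 s_{k+1}=s_k+hF(s_k)+O\bigl(h|\tilde d_k|+h|\delta_k|+h^2\nu_k\bigr).
 \label{eq:step-s}
\end{equation}
A difference quotient of any order of a smooth scalar function equals the derivative of that order at an intermediate time. It follows that
\begin{equation}
 \delta_{k+1}=O(h\nu_k)
 \label{eq:step-delta}
\end{equation}
and $v_{k+1}=b_0(x_k)+b_1(x_k)u_k+O(h\nu_k)$. Since $H=b_0+b_1u^\star$, substitution of \eqref{eq:uk} yields
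\begin{equation}
 r_k=-N(x_k)\tilde d_k+O(|\delta_k|+h\nu_k).
 \label{eq:step-r}
\end{equation}

Now apply these estimates successively to the $T$ intervals of the frame, using \eqref{eq:diff}. This finite induction gives $w^+=O(\nu)$, $\nu_k=O(\nu)$, and \eqref{eq:F3}. In (N), it also shows that for small $h$ the solution exists throughout the frame and remains in the chosen neighborhood.

Write $N=N(x)$. We have
\[
 \tilde d_{jT}=e,\qquad \tilde d_{k(i,l)}=e+J_{il}w^++O(h\nu).
\]
Also $N(x_k)=N$ in (L), and $N(x_k)=N+O(h)$ in (N). By \eqref{eq:step-delta} and \eqref{eq:step-r},
\begin{align*}
 r_{jT}&=-Ne+O(|\delta|+h\nu),\\
 r_{jT}-r_{k(i,l)}&=NJ_{il}w^++O(|\delta|+h\nu).
\end{align*}
Insert these in \eqref{eq:diff}, and use \eqref{eq:transpose} and $H(s^+)-H(s)=O(h\nu)$. Both equations in \eqref{eq:frozen} then hold up to $O(|\delta|+h\nu)$, which is \eqref{eq:F2}. Finally, $|\tilde d_k|+|\delta_k|=O(|\eta|+|\delta|+h|s|)$ throughout the frame. Summing \eqref{eq:step-s} gives \eqref{eq:F1}.
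\end{proof}

\emph{Proof of Theorem~\ref{thm:universal}.}
By \eqref{eq:tuning}, condition \eqref{eq:adm} holds for small $h$. Choose $L$ so that \eqref{eq:bounds} holds. By Lemma~\ref{lem:frame}, in the coordinates $(s,\eta)$ the matrix $\mathcal A_h$ is the value at $\tau=1$ of
\[
 \mathcal M_\tau=\begin{bmatrix}I+Th\Aid&0\\0&S_N\end{bmatrix}
 +\tau\begin{bmatrix}O(h^2)&O(h)\\O(h)&O(h)\end{bmatrix}.
\]
Extend $|\cdot|_N$ to a Hermitian norm on $\C^{2p}$. Let $\tau\in[0,1]$, and let $(s,\eta)$ be an eigenvector of $\mathcal M_\tau$ whose eigenvalue satisfies $|\lambda|\ge1-\gamma/4$. Since $\sqrt{1-\gamma}\le1-\gamma/2$, the second block row gives
\[
 \frac\gamma4|\eta|_N\le O(h)\bigl(|s|+|\eta|_N\bigr).
\]
As $h/\gamma\to0$, we obtain $|\eta|=O(h/\gamma)|s|$, and so $s\ne0$. The first block row then gives
\[
 \Bigl|\Bigl(\frac{\lambda-1}{Th}I-\Aid\Bigr)s\Bigr|=O(h/\gamma)|s| .
\]

Fix $\epsilon>0$ smaller than half the distance between any two distinct $\mu_i$. The resolvent of $\Aid$ is bounded outside the $\epsilon$-neighborhood of its spectrum. For small $h$, uniformly in $\tau$, every eigenvalue of $\mathcal M_\tau$ thus lies in the disk $|\lambda|<1-\gamma/4$ or in one of the disks $|\lambda-1-Th\mu_i|<\epsilon Th$. Distinct disks in this list have disjoint closures, because $h/\gamma\to0$. The number of eigenvalues in each is therefore independent of $\tau$.

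At $\tau=0$, the eigenvalues are $1+Th\mu_i$ together with $2p$ numbers of modulus $\sqrt{1-\gamma}$. Since $\epsilon$ is arbitrarily small, the stated splitting follows. The remaining claims follow from $|1+Th\mu_i+o(h)|=1+Th\operatorname{Re}\mu_i+o(h)$ and $h/\gamma\to0$. \qed

\section{Proofs of the Stability Results}
\label{app:stability}

We use a $C^2$ function $V$ that satisfies, for some $c_0\ge1$,
\begin{equation}
\begin{gathered}
 c_0^{-1}|s|^2\le V\le c_0|s|^2,\qquad \nabla V\cdot F\le-c_0^{-1}|s|^2,\\
 |\nabla V|\le c_0|s|,\qquad \|\nabla^2V\|\le c_0 .
\end{gathered}
\label{eq:V}
\end{equation}

\begin{lemma}
\label{lem:lyap}
Let $\gamma\le\alpha\le1$. Assume \eqref{eq:adm} and \eqref{eq:V}, everywhere in setting (L), or on a fixed compact neighborhood of $\mathcal D$ in $\Omega$ in setting (N). Fix $\mu\in(0,1]$ and put
\[
 W=|\eta|_{N(x)}+4c_1|\delta|,\qquad Z=V(s)+\mu W^2 .
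\]
There are $c_2,\vartheta>0$, depending only on the constants of the setting and on $c_0$ and $\mu$, such that $h\le\vartheta\gamma$ implies
\begin{align}
 W^+&\le(1-\gamma/4)W+c_2h|s|,\label{eq:W}\\
 Z^+&\le\bigl(1-h/(2c_0^2)\bigr)Z .\label{eq:Z}
\end{align}
\end{lemma}

\begin{proof}
Since $\gamma\le1$, a small $\vartheta$ makes both $h$ and $h/\gamma$ small. Proposition~\ref{prop:fast} gives $|\eta|+|\delta|\le3W$ and, together with \eqref{eq:F2},
\[
 |\eta^+|_{N(x)}\le(1-\gamma/2)|\eta|_{N(x)}+2c_1(|\delta|+h\nu).
\]
In (L), the norm does not depend on $x$. In (N), the matrix of the quadratic form is Lipschitz in $x$, uniformly for $\gamma\le\alpha\le1$, and $x^+-x=O(h)$. Replacing $N(x)$ by $N(x^+)$ on the left thus adds $O(h\nu)$. By \eqref{eq:F3} and $2c_1\le(1-\gamma/2)4c_1$,
\[
 W^+\le(1-\gamma/2)W+c_2h(|s|+W)
\]
for some $c_2$. This gives \eqref{eq:W} when $c_2h\le\gamma/4$. The right side of \eqref{eq:W} is a convex combination of $W$ and $4c_2h|s|/\gamma$, so
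\[
 (W^+)^2\le(1-\gamma/4)W^2+4c_0c_2^2\frac{h^2}{\gamma}V(s).
\]

Taylor's formula, \eqref{eq:F1}, and \eqref{eq:F3} give
\[
 V(s^+)\le V(s)-\frac{Th}{c_0}|s|^2+O\bigl(h|s|W+h^2|s|^2+h^2W^2\bigr).
\]
Since $T\ge2$, Young's inequality yields, for small $h$ and some $c_3$,
\[
 V(s^+)\le(1-h/c_0^2)V(s)+c_3hW^2 .
\]
Add $\mu$ times the bound on $(W^+)^2$. Inequality \eqref{eq:Z} follows once
\[
 4c_0c_2^2\frac h\gamma\le\frac1{2c_0^2},\qquad
 c_3h\le\frac{\mu\gamma}8,\qquad \frac h{2c_0^2}\le\frac\gamma8 .
\]
All three hold when $h/\gamma$ is small.
\end{proof}

\emph{Proof of Theorem~\ref{thm:rate}, part 1.}
Since $\|N\|\le1+L^3$ and $\sigma\le1$, the assumptions imply \eqref{eq:adm} and $\gamma\le\alpha\le1$. Let
\[
 P=\int_0^\infty e^{\Aid^\top t}e^{\Aid t}\,dt .
\]
Then $\Aid^\top P+P\Aid=-I$ and $(2L)^{-1}I\preceq P\preceq\frac12L^3I$. Thus $V=s^\top Ps$ satisfies \eqref{eq:V} with $c_0=2L^3$. Apply Lemma~\ref{lem:lyap} in setting (L) with $\mu=1$. Because $|H(s)|\le L^2|s|$, the quantities $Z$ and $|\chi_j|^2$ are equivalent with constants depending only on $L$. Iterating \eqref{eq:Z} proves the claim. \qed

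\emph{Proof of Theorem~\ref{thm:nonlinear}.}
We first construct $V$. The converse Lyapunov theorem \cite[Th.~4.17]{Khalil} gives a smooth positive definite function $V_1$ on $\mathcal R$, with compact sublevel sets and $\nabla V_1\cdot F<0$ away from the origin. Choose $P\succ0$ such that the derivative of $s^\top Ps$ along $F$ is at most $-|s|^2$ on a small ball about the origin. Let $\Theta\ge0$ be smooth, compactly supported in $\mathcal R$, and equal to one on that ball. For a large constant $\Lambda$, the function
\[
 V=\Theta(s)\,s^\top Ps+\Lambda V_1
\]
has a negative derivative on $\mathcal R\setminus\{0\}$. Its sublevel sets are compact. It satisfies \eqref{eq:V} near the origin, and hence on each sublevel set for a suitable $c_0$.

Let $\ell=\max_{\mathcal K}V$ and $\mathcal D=\{V\le\ell+2\}$. For small $h$, the tuning gives $\gamma\le\alpha\le1$ and \eqref{eq:adm} on $\{V\le\ell+3\}$. Apply Lemma~\ref{lem:frame} to frame $0$, where the data are bounded in terms of $\mathcal K$ and $R$. There is $\bar W\ge1$, independent of $h$, such that at the start of frame $1$,
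\[
 V(s)\le\ell+1,\qquad |\eta|_{N(x)}\le\bar W-1,\qquad \delta=O(h),
\]
and $\nu=O(|s_0|+R_0)$.

Now fix setting (N) with this $\mathcal D$ and $\bar\nu=\max_{\mathcal D}|s|+3\bar W$. This fixes $c_1$ and the function $W$. Take $\mu=\bar W^{-2}$. For small $h$, the inequalities
\[
 W\le\bar W,\qquad Z\le\ell+2
\]
hold at frame $1$. Whenever they hold, $s\in\mathcal D$ and $\nu\le\bar\nu$, so Lemma~\ref{lem:lyap} applies. It shows that they hold at the next frame, provided that $h\le\vartheta\gamma$ and $4c_2h\max_{\mathcal D}|s|\le\gamma\bar W$. Both conditions are met for small $h$. Hence the solution exists for all time, and \eqref{eq:Z} holds for all $j\ge1$. Together with \eqref{eq:F3}, this proves the exponential bound.

It remains to compare trajectories. By \eqref{eq:W}, the value of $W$ at frame $j\ge1$ satisfies
\[
 W_j\le(1-\gamma/4)^{j-1}\bar W+O(h/\gamma).
\]
The ideal solution stays in $\mathcal D$, where $F$ is Lipschitz. By \eqref{eq:F1}, the error $\Delta_j=|s_{jT}-\bar s(t_{jT})|$ satisfies $\Delta_1=O(h)$ and
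\[
 \Delta_{j+1}\le(1+O(h))\Delta_j+O(hW_j+h^2).
\]
On any fixed interval $[0,t_f]$, the sum of the terms $hW_j+h^2$ is $O(h/\gamma)$. The discrete Gronwall inequality and \eqref{eq:F3} give $|s_k-\bar s(t_k)|=O(h/\gamma)$ there. After $t_f$, both solutions are exponentially small in $t_f$, uniformly in $h$ and in the initial data. Let $h\to0^+$ and then $t_f\to\infty$. \qed

\section{Proofs of the Lower Bounds}
\label{app:lower}

We use the following consequence of the Remez inequality \cite[Th.~5.1.1]{BE}. Let $\mathcal I$ be a compact interval and $0<\theta<1$. If a real polynomial of degree at most $k$ has modulus at most one on a subset of $\mathcal I$ of relative measure at least $1-\theta^2$, then its modulus on $\mathcal I$ is at most $((1+\theta)/(1-\theta))^k$. The next lemma is a form of Leja's polynomial lemma.

\begin{lemma}
\label{lem:remez}
Let $b$ be a positive integer, $0\le\theta<1$, and let $\pi_k$ be real polynomials of degree at most $bk$. Suppose that $\sup_k|\pi_k(t)|<\infty$ for each $t$ in a subinterval of $\mathcal I$ of relative length $1-\theta^2$. Then
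\[
 \limsup_{k\to\infty}\Bigl(\max_{\mathcal I}|\pi_k|\Bigr)^{1/k}\le\Bigl(\frac{1+\theta}{1-\theta}\Bigr)^b .
\]
\end{lemma}

\begin{proof}
Fix $\theta'\in(\theta,1)$. The closed sets $\{t\in\mathcal I:\sup_k|\pi_k(t)|\le M\}$ increase with $M$ and cover the subinterval. One of them therefore has relative measure at least $1-\theta'^2$. Apply the Remez inequality to $\pi_k/M$, take $k$th roots, and let $k\to\infty$ and then $\theta'\downarrow\theta$.
\end{proof}

Fix $h$ and a linear differentiator. The exact sampled equations of $\Sigma_\varepsilon$ are
\begin{align*}
 u_k&=4\varepsilon y_k+\varepsilon z_k+(1-\varepsilon)d_k,\\
 y_{k+1}&=y_k+hu_k-8\varepsilon\bigl[(e^h-1)x_{2,k}+(e^h-1-h)u_k\bigr],\\
 x_{2,k+1}&=e^hx_{2,k}+(e^h-1)u_k,\\
 z_{k+1}&=z_k+hy_k .
\end{align*}
Unlike the ideal loop, this recursion is also defined at $\varepsilon=0$.

\emph{Proof of Theorem~\ref{thm:rate}, part 2.}
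Take $L_0$ from Example~\ref{ex:family}, and consider $p$ copies of $\Sigma_\varepsilon$ with $\varepsilon$ real. Start the differentiator from rest, set $x_{2,0}=1$ in the first copy, and set all other initial states to zero. Let $X_k(\varepsilon)$ be the value of $x_{2,k}$ in the first copy.

The coefficients in \eqref{eq:general} do not depend on $\varepsilon$. By induction, every state at time $t_k$ is therefore a real polynomial in $\varepsilon$ of degree at most $2k$. At $\varepsilon=0$, we have $u_k=d_k$ and $y_{k+1}=y_k+hd_k$. Causality then gives $y_k=d_k=0$ for all $k$, so
\[
 X_k(0)=e^{kh}.
\]

Suppose that all trajectories are bounded whenever $\sigma\le|\varepsilon|\le1/20$. Define $\pi_k$ by
\[
 \pi_k(\varepsilon^2)=\tfrac12\bigl(X_k(\varepsilon)+X_k(-\varepsilon)\bigr).
\]
It has degree at most $k$ and satisfies $\pi_k(0)=e^{kh}$. The sequence $\pi_k$ is pointwise bounded on $[\sigma^2,1/400]$. Lemma~\ref{lem:remez}, with $\mathcal I=[0,1/400]$ and $\theta=20\sigma\le1/2$, gives
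\[
 h\le\log\frac{1+\theta}{1-\theta}\le\frac83\theta<54\sigma .
\]
This contradicts the assumption on $h$. \qed

\emph{Proof of Proposition~\ref{prop:scalar}.}
Identify $\R^2$ with $\C$. The differentiator then has real scalar coefficients. Start it from rest with $x_{2,0}=1$ and $y_0=z_0=0$. As above, $x_{2,k}=X_k(\varepsilon)$ for a real polynomial of degree at most $2k$ with $X_k(0)=e^{kh}$, now evaluated at complex $\varepsilon$. There is a real polynomial $\pi_k$ of degree at most $2k$ such that
\[
 \pi_k(\cos\omega)=\operatorname{Re}X_k(\sigma e^{\mathrm i\omega}).
\]
The mean of the right side over $\omega$ is $X_k(0)$, so $\max_{[-1,1]}|\pi_k|\ge e^{kh}$. If all trajectories were bounded for $|\varepsilon|=\sigma$, the sequence $\pi_k$ would be pointwise bounded on $[-1,1]$. Lemma~\ref{lem:remez} with $\theta=0$ would give $e^h\le1$, a contradiction. \qed

\begin{thebibliography}{99}
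\bibitem{LWZ} Z. Liu, Y. Wu, and P. Zhang, ``Stability of MIMO PID with backward differences under fast sampling: An exact spectral criterion,'' arXiv:2608.08318, 2026.
\bibitem{SF} A. Selivanov and E. Fridman, ``Sampled-data implementation of derivative-dependent control using artificial delays,'' \emph{IEEE Trans. Autom. Control}, vol.~63, 2018.
\bibitem{MFT} M. Marchi, L. Fraile, and P. Tabuada, ``Dirty derivatives for output feedback stabilization,'' arXiv:2202.01941, 2022.
\bibitem{AK} A. N. Atassi and H. K. Khalil, ``A separation principle for the stabilization of a class of nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~44, 1999.
\bibitem{GS} T. T. Georgiou and M. C. Smith, ``w-Stability of feedback systems,'' \emph{Syst. Control Lett.}, vol.~13, 1989.
\bibitem{MVHN} W. Michiels, T. Vyhl\'idal, H. Huijberts, and H. Nijmeijer, ``Stabilizability and stability robustness of state derivative feedback controllers,'' \emph{SIAM J. Control Optim.}, vol.~47, 2009.
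\bibitem{ANM} P. Appeltans, S.-I. Niculescu, and W. Michiels, ``Analysis and design of strongly stabilizing PID controllers for time-delay systems,'' \emph{SIAM J. Control Optim.}, vol.~60, 2022.
\bibitem{KHKM} H. Kokame, K. Hirata, K. Konishi, and T. Mori, ``Difference feedback can stabilize uncertain steady states,'' \emph{IEEE Trans. Autom. Control}, vol.~46, 2001.
\bibitem{TM} D. Torres-Garc\'ia and W. Michiels, ``A numerical approach to the co-design of PID controllers and low-pass filters for time-delay systems,'' arXiv:2604.16124, 2026.
\bibitem{KPT} P. P. Khargonekar, K. Poolla, and A. Tannenbaum, ``Robust control of linear time-invariant plants using periodic compensation,'' \emph{IEEE Trans. Autom. Control}, vol.~30, 1985.
\bibitem{Leonov} G. A. Leonov, ``Pyragas stabilizability via delayed feedback with periodic control gain,'' \emph{Syst. Control Lett.}, vol.~69, 2014.
\bibitem{Miller} D. E. Miller, ``A new approach to model reference adaptive control,'' \emph{IEEE Trans. Autom. Control}, vol.~48, 2003.
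\bibitem{SK} A. Scheinker and M. Krsti\'c, ``Minimum-seeking for CLFs: Universal semiglobally stabilizing feedback under unknown control directions,'' \emph{IEEE Trans. Autom. Control}, vol.~58, 2013.
\bibitem{Polyak} B. T. Polyak, ``Some methods of speeding up the convergence of iteration methods,'' \emph{USSR Comput. Math. Math. Phys.}, vol.~4, 1964.
\bibitem{Nem} A. S. Nemirovsky, ``Information-based complexity of linear operator equations,'' \emph{J. Complexity}, vol.~8, 1992.
\bibitem{FK} L. B. Freidovich and H. K. Khalil, ``Performance recovery of feedback-linearization-based designs,'' \emph{IEEE Trans. Autom. Control}, vol.~53, 2008.
\bibitem{Khalil} H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.
\bibitem{BE} P. Borwein and T. Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.
\end{thebibliography}

\end{document}
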